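\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\fin}{\hfill$\square$}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm1}{Algorithm}

\begin{document}
\title{Identification of single-input Lipschitz controllers\\ from finite data: error bounds and contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Fagiano and Novara \cite{FN} studied how to learn an unknown controller $\kappa$ from noisy closed-loop data. Their main result \cite[Theorem 4]{FN} states that the Lipschitz constant of the learning error falls below a stability threshold in the limit of infinitely many data, provided that a linear program built on user-chosen basis functions remains feasible. This note gives a finite-data result that needs no feasibility hypothesis.

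We consider a single-input plant on a compact convex domain, with known bounds on the noise and on the Lipschitz constant of $\kappa$. If the data determine $\kappa$ within $\eta$, one linear program returns a controller with uniform error $O(\eta)$ and with the following properties at any fixed distance from the boundary. If $\nabla\kappa$ is $\alpha$-H\"older, the error has Lipschitz constant $O(\eta^{\alpha/(1+\alpha)})$. If the plant has $\alpha$-H\"older derivatives, the contraction factor of the learned loop exceeds the original one by at most $O(\eta^{\alpha/(1+\alpha)})$, for \emph{every} Lipschitz $\kappa$, including cases in which the threshold of \cite{FN} cannot be reached. The algorithm knows neither the plant, nor $\alpha$, nor the norm in which the loop contracts. Arbitrary moduli of continuity are covered, and for concave moduli the rates are worst-case optimal up to constants, which grow exponentially with the dimension. A variant with one more parameter gives convergence on the whole domain.

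\section{Problem formulation}

As in \cite{FN}, an unknown plant $f$ is operated by an unknown controller $\kappa$:
\[
y(t+1)=f(y(t),u(t),e_s(t)),\qquad u(t)=\kappa(y(t)),
\]
with $f:Y\times U\times E_s\to Y$ and $\kappa:Y\to U=[\underline u,\overline u]$. The disturbance set $E_s$ is compact. We take $Y\subset\R^n$ compact and convex, with nonempty interior and Euclidean diameter $D$. The original closed loop is $g(y,e)\doteq f(y,\kappa(y),e)$.

We write $|\cdot|$ for the Euclidean norm, $B(y,h)$ for closed Euclidean balls, and $B\doteq B(0,1)$. Stability is measured in an arbitrary norm $\|\cdot\|$, scaled so that $\|z\|\le|z|\le\nu\|z\|$. The same symbol denotes the induced matrix norm, and the dual norm satisfies $\|p\|_*\le\nu|p|$. The case treated in \cite{FN} is the $\infty$-norm, with $\nu=\sqrt n$.

\begin{assumption}\label{A:f}
The function $f$ is Lipschitz continuous, and $\|f(y,u,e)-f(y,u',e)\|\le\gamma_f|u-u'|$ for all arguments.\fin
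\end{assumption}

\begin{assumption}\label{A:k}
A number $L>0$ is known such that $|\kappa(y)-\kappa(y')|\le L|y-y'|$ on $Y$.\fin
\end{assumption}

\begin{assumption}\label{A:g}
There is $\gamma_g<1$ such that $\|g(y,e)-g(y',e)\|\le\gamma_g\|y-y'\|$ for all arguments.\fin
\end{assumption}

The constants $\gamma_f$ and $\gamma_g$ are not known. The designer has $N$ measurements, which may come from one experiment or from several.

\begin{assumption}\label{A:d}
The data satisfy $\tilde y(k)\in Y$ and $\tilde u(k)=\kappa(\tilde y(k))+d(k)$, $k=0,\dots,N-1$, where $|d(k)|\le\varepsilon$ and $\varepsilon$ is known.\fin
\end{assumption}

The \emph{fill distance} $\lambda_N$ is the least $\lambda$ such that every $(y,d)\in Y\times[-\varepsilon,\varepsilon]$ admits an index $k<N$ with $|y-\tilde y(k)|\le\lambda$ and $|d-d(k)|\le\lambda$. By compactness, the density condition \cite[Assumption 5]{FN} is equivalent to the next assumption. We use it only in asymptotic statements.

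\begin{assumption}\label{A:dense}
$\lambda_N\to0$ as $N\to\infty$.\fin
\end{assumption}

The last assumption is used only for contraction of the learned loop. The example in Section \ref{SS:main} shows that it cannot be dropped there.

\begin{assumption}\label{A:C1}
The derivatives $A\doteq\partial f/\partial y$ and $b\doteq\partial f/\partial u$ exist and are continuous on $Y\times U\times E_s$.\fin
\end{assumption}

\begin{definition}
Given $\hk:Y\to U$, let $\Delta\doteq\kappa-\hk$ and $\hat g(y,e)\doteq f(y,\hk(y),e)$. For $Z\subset Y$, the Lipschitz constant of the error and the contraction factor of the learned loop are
\[
\gamma_\Delta(Z)\doteq\sup_{y\ne y'\in Z}\frac{|\Delta(y)-\Delta(y')|}{\|y-y'\|},\qquad
\hat\gamma(Z)\doteq\sup_{e\in E_s}\ \sup_{y\ne y'\in Z}\frac{\|\hat g(y,e)-\hat g(y',e)\|}{\|y-y'\|}.
\]
\fin
\end{definition}

The stability condition that \cite[Theorem 4]{FN} attains in the limit is
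\begin{equation}\label{E:FN}
\gamma_\Delta(Y)<\frac{1-\gamma_g}{\gamma_f}.
\end{equation}
It yields a finite-gain bound on the output, with an additive offset \cite[Theorem 1]{FN}. The property $\hat\gamma(Y)<1$ gives more: trajectories of $\hat g$ driven by the same disturbance converge to each other exponentially, as those of $g$ do.\medskip

\textbf{Problem} 1: from the data, $L$ and $\varepsilon$, compute a controller $\hk$ such that, for finite $N$:
\begin{enumerate}
\item the uniform error, and with it the trajectory deviation, is of the order of the uncertainty left by the data;
\item $\gamma_\Delta$ is as small as the unknown regularity of $\kappa$ permits;
\item $\hat\gamma-\gamma_g$ is as small as the unknown regularity of $f$ permits.\fin
\end{enumerate}

\section{Theoretical results and computation}

We begin with a condition on the gradient of $\hk$ that takes the place of (\ref{E:FN}). We then give a linear program that enforces this condition at all spatial scales at once, and show that the resulting rates are optimal.

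\subsection{Closed loop stability analysis}

Let $Y_\kappa$ be the set of interior points of $Y$ where $\kappa$ is differentiable. It has full measure by Rademacher's theorem. The gains used by $\kappa$ near $y$ generate the compact convex set
\[
K(y,h)\doteq\overline{\mathrm{conv}}\,\{\nabla\kappa(y'):y'\in Y_\kappa\cap B(y,h)\}\subset LB.
\]
Regularity is described by the moduli
\begin{align*}
\omega_\kappa(h)&\doteq\sup\{\|\nabla\kappa(y)-\nabla\kappa(y')\|_*:\ y,y'\in Y_\kappa,\ |y-y'|\le h\},\\
\omega_f(h)&\doteq\sup\{\|A(y,u,e)-A(y',u',e)\|+\nu L\|b(y,u,e)-b(y',u',e)\|\},
\end{align*}
where the second supremum is over $e\in E_s$ and $|y-y'|+|u-u'|\le h$. Under Assumption \ref{A:C1}, $\omega_f(0^+)=0$. The number $\omega_\kappa(0^+)$ measures the largest jump of $\nabla\kappa$, and vanishes if $\kappa\in C^1(Y)$.

To account for sensor noise $|e_y(t)|\le\varepsilon_y$ during operation, let $\Pi$ be the Euclidean projection onto $Y$ and let
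\[
\hat y(t+1)=f\big(\hat y(t),\hk(\Pi(\hat y(t)+e_y(t))),e_s(t)\big),\qquad \xi(t)\doteq\hat y(t)-y(t).
\]

\begin{theorem}\label{T:loop}
Let Assumptions \ref{A:f}--\ref{A:g} hold, and let $\hk:Y\to U$ be Lipschitz continuous with $|\Delta|\le\delta_0$ on $Y$. Then
\begin{equation}\label{E:dev}
\|\xi(t)\|\le\gamma_g^t\|\xi(0)\|+\frac{\gamma_f(\delta_0+L\varepsilon_y)}{1-\gamma_g},\qquad t\ge0.
\end{equation}
Suppose also that $Z\subset Y$ is open and convex, and that for some $h>0$ and $\delta_1\ge0$
\begin{equation}\label{E:hull}
\nabla\hk(y)\in K(y,h)+\delta_1B\quad\text{for almost every }y\in Z.
\end{equation}
Then $\gamma_\Delta(Z)\le\omega_\kappa(h)+\nu\delta_1$. If Assumption \ref{A:C1} holds too, then
\[
\hat\gamma(Z)\le\gamma_g+\omega_f\big((1+L)h+\delta_0\big)+\nu\gamma_f\delta_1.
\]
\end{theorem}
\emph{Proof.} See the Appendix.\fin\medskip

Condition (\ref{E:hull}) does not ask $\hk$ to reproduce the gain of $\kappa$. Any average of nearby gains will do, because the gains $p$ with $\|A+bp^T\|\le\gamma_g$ form a convex set. This is why $\omega_\kappa$ is absent from the last bound.

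Estimates like (\ref{E:dev}) are standard; see \cite{AKP}, where uniform incremental stability of the learned loop is then assumed. In \cite{TRZM} incremental stability is imposed as a constraint during training. The imitation error is bounded in \cite{PZTM} by matching derivatives of a smooth expert, and in \cite{SPJ} for smooth experts and well-spread data. A nonsmooth predictive controller is handled in \cite{Barrier} by first smoothing it with the help of the plant model. The recent work \cite{KM} bounds the probability that a Lyapunov decrease condition fails, given the input map and derivative records. These works use other data models, several with much less coverage than Assumption \ref{A:dense}, and are not superseded here. As far as we know, none of them derives contraction of the learned loop from noisy values of a merely Lipschitz controller acting on an unknown plant.

\subsection{Learning algorithm}

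It is classical that the gradient of a mollified function is an average of nearby gradients, see e.g.\ \cite{CR}. Mollifying an $\eta$-accurate estimate of $\kappa$ at radius $h$ therefore gives (\ref{E:hull}) with $\delta_1=O(\eta/h)$. However, the best $h$ depends on the unknown moduli, and the uniform error grows from $\eta$ to order $Lh$. The following algorithm avoids both losses.

\begin{algorithm1}\label{Alg}
Controller learning.
\begin{enumerate}
\item Define on $\R^n$
\begin{align*}
\overline\kappa(y)&\doteq\min_k\big(\tilde u(k)+\varepsilon+L|y-\tilde y(k)|\big),\\
\underline\kappa(y)&\doteq\max_k\big(\tilde u(k)-\varepsilon-L|y-\tilde y(k)|\big),
\end{align*}
and set $q\doteq(\overline\kappa+\underline\kappa)/2$, $\eta_N\doteq\max_Y(\overline\kappa-\underline\kappa)/2$. Take $\eta\in(0,LD]$ with $\eta\ge\eta_N$, and set $\ell\doteq\eta/L$, $\zeta\doteq\ell/D$.

\item Take the standard (Kuhn) triangulation of the grid $\zeta\ell\,\Z^n$, in which each simplex has an edge parallel to every axis, and keep the simplices that meet $Y$. Let $z_1,\dots,z_M$ be their vertices and $\varphi_1,\dots,\varphi_M$ the piecewise affine nodal basis functions. For each simplex $\Sigma$ fix a vertex $z_\Sigma$, and let $p_\Sigma(a)$ be the gradient of $s_a\doteq\sum_ia_i\varphi_i$ on $\Sigma$.

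\item Let $V$ be a $\zeta$-net of the Euclidean unit sphere, and let $H\doteq\{8n\ell\,2^j:j=0,1,\dots\}\cap(0,D]$. For all $\Sigma$, $h\in H$ and $v\in V$ compute
\[
m(\Sigma,h,v)\doteq\max\frac{q(w+tv)-q(w)-2\eta}{t},
\]
the maximum being over $w\in\ell\Z^n$ and $t\in\{\ell,2\ell,\dots\}$ with $w,\,w+tv\in B(z_\Sigma,h)$.

\item Solve the linear program
\begin{equation}\label{E:LP}
\begin{array}{ll}
\multicolumn{2}{l}{(\hat a,\hat\Gamma)\in\arg\min\limits_{a\in\R^M,\ \Gamma\ge0}\Gamma\quad\text{subject to}}\\[2mm]
(a)\ |a_i-q(z_i)|\le\Gamma\eta,&i=1,\dots,M,\\
(b)\ \|p_\Sigma(a)\|_\infty\le\Gamma L,&\text{all }\Sigma,\\
(c)\ p_\Sigma(a)^Tv\le m(\Sigma,h,v)+\Gamma\eta/h,&\text{all }\Sigma,\ h\in H,\ v\in V.
\end{array}
\end{equation}

\item Return $\hk\doteq\min\{\overline u,\max\{\underline u,s_{\hat a}\}\}$.\fin
\end{enumerate}
\end{algorithm1}

Step 1 is the Set Membership central estimate of \cite{MN}, whose convergence under random bounded noise is analyzed in \cite{HRC}. Step 3 is a local, directional form of the slope estimate in \cite[Algorithm 3]{FN}. Program (\ref{E:LP}) is obviously feasible for large $\Gamma$. The difficulty is to show that $\hat\Gamma$ stays bounded although the number of scales and directions grows as $\eta\to0$. The controller $\kappa$ itself cannot serve as a witness, since it may have steep oscillations of amplitude below $\eta$, which step 3 does not see.

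\subsection{Parameter choice and complexity}\label{SS:par}

The function $q$ is $L$-Lipschitz, and $\underline\kappa\le\kappa\le\overline\kappa$ on $Y$. A sample within $\lambda_N$ of $(y,-\varepsilon)$ shows that $\overline\kappa(y)\le\kappa(y)+(1+2L)\lambda_N$, and symmetrically for $\underline\kappa$. Hence
\begin{equation}\label{E:pilot}
|q-\kappa|\le\eta_N\le(1+2L)\lambda_N\quad\text{on }Y.
\end{equation}
The natural choice is $\eta=\eta_N$, which is determined by the data. The requirement $\eta\le LD$ excludes only data whose uncertainty exceeds the largest possible variation of $\kappa$ on $Y$.

Unlike \cite{FN}, we treat $L$ and $\varepsilon$ as prior information, while we do not need estimates of $\gamma_f$ and $\gamma_g$, nor the two further density assumptions made there to obtain them. Note that $\varepsilon$ cancels in $q$. If it is unknown, one can fix $\eta$ in advance; under Assumption \ref{A:dense} this choice is valid for all large $N$.

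For fixed $n$ and a net with $O(\zeta^{1-n})$ points, (\ref{E:LP}) has $O(\zeta^{-2n})$ variables and $O(\zeta^{-3n})$ constraints, so its size is polynomial in $LD/\eta$. An evaluation of $\hk$ involves only $n+1$ coefficients. We do not claim that the stored vector $\hat a$ is sparse.

\subsection{Finite-data and asymptotic analysis}\label{SS:main}

From now on $C$ denotes constants that depend only on $n$. For $r>0$ let $Y_r\doteq\{y\in Y:\mathrm{dist}(y,\partial Y)>r\}$, an open convex set. The following is the main result.

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:k} and \ref{A:d} hold, and let $\hk$ be given by Algorithm \ref{Alg}. Then $\hat\Gamma\le C$, $|\Delta|\le C\eta$ on $Y$, and $\hk$ is $CL$-Lipschitz. For almost every $y\in Y$,
\begin{equation}\label{E:all}
\nabla\hk(y)\in K(y,h)+\frac{C\eta}{h}B\qquad\text{for all $h>0$ with }B(y,h)\subset Y.
\end{equation}
If Assumptions \ref{A:f} and \ref{A:g} also hold, then for every $r>0$ with $Y_r\neq\emptyset$:
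\begin{description}
\item[(i)] the deviation bound (\ref{E:dev}) holds with $\delta_0=C\eta$;
\item[(ii)] $\displaystyle\gamma_\Delta(Y_r)\le\inf_{0<h\le r}\Big\{\omega_\kappa(h)+\frac{C\nu\eta}{h}\Big\}$;
\item[(iii)] under Assumption \ref{A:C1},
\[
\hat\gamma(Y_r)\le\gamma_g+\inf_{0<h\le r}\Big\{\omega_f\big((1+L)h+C\eta\big)+\frac{C\nu\gamma_f\eta}{h}\Big\}.
\]
\end{description}
\end{theorem}
\emph{Proof.} See the Appendix.\fin\medskip

Together with the finite-gain bound for the original loop, (i) gives the finite-gain stability sought in \cite{FN}, for finite $N$ and without any smoothness. A modulus of order $h^\alpha$, $0<\alpha\le1$, makes the infimum in (ii) or (iii) of order $\eta^{\alpha/(1+\alpha)}$. For a linear plant $\omega_f=0$, so that $\hat\gamma(Y_r)\le\gamma_g+C\nu\gamma_f\eta/r$ however irregular $\nabla\kappa$ is.

If $g$ takes its values in $Y_{2r}$ and $C\nu\gamma_f\eta\le r$, every trajectory of $\hat g$ lies in $Y_r$ after one step, and the interior bounds suffice. In general, the boundary can be included by slightly shrinking the argument of $\hk$. This costs a parameter and some uniform accuracy.

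\begin{corollary}\label{C:whole}
Let Assumptions \ref{A:f}--\ref{A:d} hold, let $B(y_c,r_c)\subset Y$ with $r_c>0$, and let $\theta\in(0,1)$. The controller $y\mapsto\hk((1-\theta)y+\theta y_c)$ satisfies $|\Delta|\le C\eta+LD\theta$ and
\begin{align*}
\gamma_\Delta(Y)&\le\omega_\kappa(2D\theta)+C\nu\Big(\frac{\eta}{r_c\theta}+L\theta\Big),\\
\hat\gamma(Y)&\le\gamma_g+\omega_f\big((2+3L)D\theta+C\eta\big)+C\nu\gamma_f\Big(\frac{\eta}{r_c\theta}+L\theta\Big).
\end{align*}
Under Assumption \ref{A:dense} one can take $\eta\to0$ and $\theta=\sqrt\zeta/2$. Then $\max_Y|\Delta|\to0$ and
\[
\limsup_{N\to\infty}\gamma_\Delta(Y)\le\omega_\kappa(0^+),\qquad\limsup_{N\to\infty}\hat\gamma(Y)\le\gamma_g.
\]
Both statements on $\hat\gamma$ require Assumption \ref{A:C1}.
\end{corollary}
\emph{Proof.} See the Appendix.\fin\medskip

Thus $\gamma_\Delta(Y)\to0$ for every $\kappa\in C^1(Y)$, and (\ref{E:FN}) holds for all large $N$. For other $\kappa$, the triangle inequality shows that every $C^1$ controller has $\gamma_\Delta(Y)\ge\omega_\kappa(0^+)/2$. The first limit is therefore within a factor two of what any family of smooth basis functions can achieve. When $\omega_\kappa(0^+)\ge(1-\gamma_g)/\gamma_f$, the theorem of \cite{FN} may still apply for a suitable basis, while we do not obtain (\ref{E:FN}). Our stability conclusions do not depend on that condition.

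The next result shows that the rates of Theorem \ref{T:main} cannot be improved, even by a designer who knows the modulus, the norm and the map $g$.

\begin{theorem}\label{T:low}
Fix $n\ge1$, $L,\varepsilon,\gamma_f>0$ and $\gamma_g\in[0,1)$. Take the $\infty$-norm, $Y=[-1,1]^n$ and $U=[-u_0,u_0]$ with $u_0=(1-\gamma_g)/(2\gamma_f)$. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega>0$ elsewhere, and define $h_\lambda$ by $h_\lambda\,\omega(h_\lambda)=\lambda$.

For every sufficiently small $\lambda>0$ there are two pairs $(f,\kappa)$ and one data set with the following properties. Both pairs satisfy Assumptions \ref{A:f}--\ref{A:d} and \ref{A:C1}, with the same $g$ and with $\lambda_N\le\lambda$, $\omega_\kappa\le\omega$, $\omega_f\le\gamma_f\omega$. Every function $\hk:Y\to U$ satisfies, for at least one of the pairs,
\[
\sup_Y|\Delta|\ge\frac\lambda2,\qquad
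\gamma_\Delta(Y_{1/2})\ge\frac{\omega(h_\lambda)}\pi,\qquad
\hat\gamma(Y_{1/2})\ge\gamma_g+\frac{\gamma_f\,\omega(h_\lambda)}\pi.
\]
\end{theorem}
\emph{Proof.} See the Appendix.\fin\medskip

For small $\lambda$ we have $\lambda\le h_\lambda\le1/2$. With $\eta\le(1+2L)\lambda$ and $h=h_\lambda$, Theorem \ref{T:main} and the concavity of $\omega$ give matching upper bounds on $\sup_Y|\Delta|$, $\gamma_\Delta(Y_{1/2})$ and $\hat\gamma(Y_{1/2})-\gamma_g$, up to factors depending only on $n$ and $L$. A single controller is thus rate-optimal for the three requirements of Problem 1 and for all such $\omega$. Optimality refers to the worst case for a given fill distance, and not to the number of samples under a particular random model.\medskip

\textbf{Example: a controller with a kink.}\medskip

Let $Y=[-1,1]$, $U=[0,1]$ and $\kappa_\tau(y)\doteq\min\{L|y-\tau|,1\}$, for $0<\tau<\frac12\min\{1,1/L\}$. If $\tau<\tau'$, then $\kappa_\tau-\kappa_{\tau'}$ has slope $2L$ on $(\tau,\tau')$. Hence a given $\hk$ has $\gamma_\Delta(Y_{1/2})<L$ for at most one $\tau$. Now fix any deterministic rule that maps data to controllers. It has only countably many outputs on finite data sets with rational entries, and for $\varepsilon>0$ such data can satisfy Assumption \ref{A:dense}. So, for all but countably many $\tau$, the rule gives
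\[
\gamma_\Delta(Y_{1/2})\ge L\quad\text{on every finite rational data set.}
\]

First take the plant $f=u$ and $L\in[1/2,1)$, so that $\gamma_f=1$ and $\gamma_g=L$. For these $\tau$ and these data, the rule never satisfies (\ref{E:FN}). Nevertheless, the controller of Corollary \ref{C:whole} makes the loop contracting for all large $N$.

Next take the plant $f=u-\kappa_\tau(y)$ and $L\ge1$. Assumptions \ref{A:f}--\ref{A:g} hold with $\gamma_g=0$, but $\hat\gamma(Y_{1/2})=\gamma_\Delta(Y_{1/2})\ge1$. When plant and controller are both merely Lipschitz, no such rule can guarantee contraction.

\section*{Appendix}

\noindent\emph{Proof of Theorem \ref{T:loop}.} Since $\Pi$ is nonexpansive, $|\hk(\Pi(\hat y+e_y))-\kappa(\hat y)|\le\delta_0+L\varepsilon_y$. Adding and subtracting $g(\hat y(t),e_s(t))$ gives
\[
\|\xi(t+1)\|\le\gamma_g\|\xi(t)\|+\gamma_f(\delta_0+L\varepsilon_y),
\]
and (\ref{E:dev}) follows.

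On an open convex set, the Lipschitz constant of a Lipschitz map is the essential supremum of the norm of its derivative. For $y\in Y_\kappa$ and $p\in K(y,h)$, convexity of the norm gives $\|\nabla\kappa(y)-p\|_*\le\omega_\kappa(h)$. With (\ref{E:hull}), this proves the bound on $\gamma_\Delta(Z)$.

Fix $e$ and a point $y\in Z$ at which $\hk$ is differentiable and (\ref{E:hull}) holds. The Jacobian of $\hat g(\cdot,e)$ at $y$ is $A+b\nabla\hk(y)^T$, with $A,b$ evaluated at $(y,\hk(y),e)$. For $y'\in Y_\kappa\cap B(y,h)$, let $A',b'$ be their values at $(y',\kappa(y'),e)$. Assumption \ref{A:g} gives $\|A'+b'\nabla\kappa(y')^T\|\le\gamma_g$. Moreover, $|y-y'|+|\hk(y)-\kappa(y')|\le(1+L)h+\delta_0$. Therefore
\[
\|A+bp^T\|\le\gamma_g+\omega_f\big((1+L)h+\delta_0\big)
\]
for $p=\nabla\kappa(y')$, and by convexity and continuity for all $p\in K(y,h)$. As $\|b\|\le\gamma_f$, adding to $p$ a vector of $\delta_1B$ increases the left side by at most $\nu\gamma_f\delta_1$.\fin\medskip

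\noindent\emph{Two lemmas for Theorem \ref{T:main}.} A feasible point of (\ref{E:LP}) will be obtained from a solution of
\begin{equation}\label{E:PDE}
s-\eta F(\nabla^2s)=q\quad\text{in }\R^n,
\end{equation}
where $F$ is defined as follows. Given $\mu>0$, $x\in\R^n$ and $S\subset\{1,\dots,n\}$, let
\[
F_S(x)\doteq\frac{\sum_{j\in S}x_j}{\mu+\sum_{j\in S}|x_j|},\qquad F(x)\doteq\sum_S2^{|S|}F_S(x).
\]
The function $F$ is continuous, symmetric and nondecreasing in each variable, and $|F|\le3^n-1$. For a symmetric matrix $X$, let $F(X)$ be the value of $F$ at the eigenvalues of $X$. This is continuous, and nondecreasing for the semidefinite order.

For $n=1$, (\ref{E:PDE}) is a regularized equation for the taut string through a tube around $q$, see \cite{DK}. We estimate the solution by doubling the variables with a concave test function, which is the method of Ishii and Lions \cite{IL}. Equation (\ref{E:PDE}) is not uniformly elliptic, and Lemma \ref{L:matrix} supplies the substitute: a fixed decrease of $F$ at every scale $\delta\ge\mu$.

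\begin{lemma}\label{L:matrix}
Let $\delta\ge\mu$, $\Lambda\doteq169n^2\delta$ and $|v|=1$. If the symmetric matrices $X,X'$ satisfy
\begin{equation}\label{E:mat}
(a+\tau v)^TX(a+\tau v)-a^TX'a\le\delta|a|^2-\Lambda\tau^2\qquad\forall a\in\R^n,\ \tau\in\R,
\end{equation}
then $F(X)\le F(X')-2$.
\end{lemma}

\noindent\emph{Proof.} We first compare the spectra. Let $x_i$, $x_i'$ and $w_i=x_i'+\delta$ be the eigenvalues of $X$, $X'$ and $W\doteq X'+\delta I$, in nondecreasing order. The choices $\tau=0$, $a=0$ and $a=-\tau v$ in (\ref{E:mat}) give, respectively,
\[
x_i\le w_i\ \text{ for all }i,\qquad x_1\le-\Lambda,\qquad w_n\ge v^TWv\ge\Lambda.
\]
For $w<\Lambda$ define the increasing function $\Psi(w)\doteq w\Lambda/(\Lambda-w)=w+w^2/(\Lambda-w)$. We claim that
\begin{equation}\label{E:inter}
w_i<\Lambda\quad\Longrightarrow\quad x_{i+1}\le\Psi(w_i).
\end{equation}
Indeed, let $E$ be the span of the first $i$ eigenvectors of $W$. It does not contain $v$, because $v^TWv\ge\Lambda$. For $a\in E$, (\ref{E:mat}) gives
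\[
(a+\tau v)^TX(a+\tau v)\le w_i|a|^2-\Lambda\tau^2=\Psi(w_i)|a+\tau v|^2-\frac{|w_ia+\Lambda\tau v|^2}{\Lambda-w_i}.
\]
The Courant--Fischer theorem, applied to the $(i+1)$-dimensional space $E+\R v$, proves (\ref{E:inter}).

Put $\rho\doteq6n\delta$. Then $\Psi(-2\rho)\le-\rho$. Also $\Psi(w)\le w+\delta$ for $|w|\le2\rho$, because $144n^2\le169n^2-12n$. Let $i_0$ be the number of $w_i$ below $-2\rho$, and $i_1\le n-1$ the number of $w_i$ not exceeding $2\rho$. The inequalities above yield
\[
\begin{array}{ll}
x_{i_0+1}\le-\rho,\quad x'_{i_1+1}\ge\rho,&\\
x_{i+1}\le x_i'+2\delta&\text{for }i_0<i\le i_1,\\
x_i\le x_i'+\delta&\text{for }i\le i_0\text{ and for }i>i_1+1.
\end{array}
\]
Each index of each list occurs exactly once. After reordering the two lists, we thus have $x_1\le-\rho$, $x_1'\ge\rho$ and $x_j\le x_j'+2\delta$ for $j\ge2$. Since $F$ is symmetric and nondecreasing, it suffices to treat the case in which all of these are equalities.

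Fix $S\subset\{2,\dots,n\}$, and put $N_S\doteq\mu+\sum_{j\in S}|x_j'|$ and $d_S\doteq2\delta|S|\le\rho/3$. We use the elementary bound
\[
\Big|\frac{\alpha'}{\beta'}-\frac\alpha\beta\Big|\le\frac{|\alpha'-\alpha|+|\beta'-\beta|}{\beta}\qquad(\beta,\beta'>0,\ |\alpha'|\le\beta').
\]
Changing the first coordinate of $x'$ from $\rho$ to $-\rho$ lowers $F_{S\cup\{1\}}$ by exactly $2\rho/(N_S+\rho)$. Adding $2\delta$ to the other coordinates then raises it by at most $2d_S/(N_S+\rho)$. Hence
\[
F_{S\cup\{1\}}(x')-F_{S\cup\{1\}}(x)\ge\frac{2(\rho-d_S)}{N_S+\rho}.
\]
In the same way,
\[
F_S(x)-F_S(x')\le2\min\Big\{1,\frac{d_S}{N_S}\Big\}\le\frac{2(\rho+d_S)}{N_S+\rho}.
\]
So $S$ and $S\cup\{1\}$ together contribute at least $2^{|S|}(2\rho-6d_S)/(N_S+\rho)\ge0$ to $F(x')-F(x)$. For $S=\emptyset$ their contribution is exactly $4\rho/(\mu+\rho)\ge2$.\fin

\begin{lemma}\label{L:string}
Let $q:\R^n\to\R$ be Lipschitz continuous and let $\eta,D>0$. There is a continuous $s:\R^n\to\R$, with $|s-q|\le(3^n-1)\eta$, that has the following property. Whenever $y_0\in\R^n$, $0<h\le D$, $|v|=1$ and $c\in\R$ satisfy
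\begin{equation}\label{E:hyp}
q(y+tv)-q(y)\le ct+2\eta\qquad\text{for all }t\ge0\text{ and }y,\,y+tv\in B(y_0,h),
\end{equation}
it holds that
\[
s(y_0+tv)-s(y_0)\le\Big(c+\frac{208\,n\,3^n\eta}{h}\Big)t,\qquad0\le t\le\frac h{52n}.
\]
\end{lemma}

\noindent\emph{Proof.} We use two results from \cite{CIL}.
\begin{itemize}
\item \cite[Theorem 5.1]{CIL}: if $\mathcal F$ is continuous and nonincreasing in its matrix argument, and $q$ is uniformly continuous, then $s+\mathcal F(\nabla s,\nabla^2s)=q$ has a continuous viscosity solution on $\R^n$.
\item \cite[Theorem 3.2]{CIL}: let $s$ be continuous and $\Phi$ of class $C^2$, and let $s(x)-s(y)-\Phi(x,y)$ have a local maximum at a point $(x,y)$ where $\Phi$ has Hessian $\mathcal H$. Then for each $\epsilon>0$ there are symmetric $X,X'$ with $(\nabla_x\Phi,X)\in\overline J^{2,+}s(x)$, $(-\nabla_y\Phi,X')\in\overline J^{2,-}s(y)$ and $\mathrm{diag}(X,-X')\le\mathcal H+\epsilon\mathcal H^2$. Here $\overline J^{2,\pm}$ are the closed second-order semijets.
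\end{itemize}
Take $\mu\doteq\eta/D^2$ and let $s$ be a continuous viscosity solution of (\ref{E:PDE}). At points where a $C^2$ function touches $s$ from above, $s-q\le\eta\sup F$. Such points are dense, and the same argument applies from below. Hence $|s-q|\le(3^n-1)\eta$ everywhere.

Assume (\ref{E:hyp}) and set
\[
R\doteq3^n\eta,\quad\delta\doteq\frac{32R}{h^2}\ge\mu,\quad\Lambda\doteq169n^2\delta,\quad T\doteq\frac h{52n},\quad\psi(t)\doteq\Lambda(2Tt-t^2).
\]
Then $\psi(T)=2R$ and $0\le\psi(t)\le208nRt/h$ on $[0,T]$. It is therefore enough to prove that
\[
G(y,t)\doteq s(y+tv)-s(y)-ct-\psi(t)-\frac\delta4|y-y_0|^2\le0
\]
for $|y-y_0|\le h/2$ and $0\le t\le T$. In this range $y$ and $y+tv$ lie in $B(y_0,h)$, so that $s(y+tv)-s(y)-ct\le2R$. Consequently $G\le0$ if $t=T$ or $|y-y_0|=h/2$. Clearly $G\le0$ also if $t=0$.

Suppose that $\max G>0$. Let $P\doteq I-vv^T$ and, writing $t=v^T(x-y)$, define
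\[
\Phi_k(x,y)\doteq ct+\psi(t)+\frac\delta4|y-y_0|^2+k|P(x-y)|^2.
\]
Let $(x_k,y_k)$ maximize $s(x)-s(y)-\Phi_k(x,y)$ on the compact set
\[
|y-y_0|\le h/2,\qquad0\le t\le T,\qquad|P(x-y)|\le1.
\]
The maximum is at least $\max G$, so $k|P(x_k-y_k)|^2$ is bounded. Along a subsequence, $(x_k,y_k)\to(\bar y+\bar tv,\bar y)$ with $G(\bar y,\bar t)=\max G>0$. Thus $0<\bar t<T$ and $|\bar y-y_0|<h/2$, and $(x_k,y_k)$ is an interior maximum for large $k$.

At the vector $(a+\tau v,a)$, the Hessian form of $\Phi_k$ equals $\frac\delta2|a|^2-2\Lambda\tau^2$; the last term of $\Phi_k$ does not contribute, as $Pv=0$. The form of $\mathcal H^2$ at this vector is at most a constant times $|a|^2+\tau^2$. For small $\epsilon$, the second result quoted above therefore provides $X,X'$ that satisfy (\ref{E:mat}). The viscosity inequalities read
\[
s(x_k)\le q(x_k)+\eta F(X),\qquad s(y_k)\ge q(y_k)+\eta F(X').
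\]
By Lemma \ref{L:matrix}, $s(x_k)-s(y_k)\le q(x_k)-q(y_k)-2\eta$. Passing to the limit and using (\ref{E:hyp}), we get $s(\bar y+\bar tv)-s(\bar y)\le c\bar t$. This contradicts $G(\bar y,\bar t)>0$.\fin\medskip

\noindent\emph{Proof of Theorem \ref{T:main}.} Recall that $L\ell=\eta$, $L\zeta=\eta/D$ and $\zeta\le1$.\smallskip

\emph{Step 1: $\hat\Gamma\le C$.} Fix $\Sigma$, $h\in H$ and $v\in V$, and write $z=z_\Sigma$, $m=m(\Sigma,h,v)$. Since $h\ge8n\ell$, the maximum defining $m$ is over a nonempty set. Since $q$ is $L$-Lipschitz, $|m|\le3L$.

Let $y,\,y+tv\in B(z,h/2)$ with $t\ge0$. Choose $w\in\ell\Z^n$ with $|w-y|\le n\ell$, and put $t'\doteq\ell\lfloor t/\ell\rfloor$. Both $w$ and $w+t'v$ lie in $B(z,h)$, so $q(w+t'v)-q(w)\le mt'+2\eta$; this is trivial if $t'=0$. It follows that
\[
q(y+tv)-q(y)\le mt'+2\eta+(2n+1)L\ell\le mt+2(n+3)\eta.
\]
Let $s$ be given by Lemma \ref{L:string}, with $(n+3)\eta$ in place of $\eta$. This function does not depend on $\Sigma,h,v$. Applying the lemma to the balls $B(y_0,h/4)\subset B(z,h/2)$ with $y_0\in B(z,\ell)$, we obtain
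\begin{equation}\label{E:loc}
s(y_0+tv)-s(y_0)\le(m+C\eta/h)\,t,\qquad y_0\in B(z,\ell),\quad0\le t\le\frac h{208n}.
\end{equation}
The lemma also applies with $c=L$ and radius $D$, at every point and in every direction. So $s$ is Lipschitz with constant $L+C\eta/D\le CL$.

Let $\bar s$ be the convolution of $s$ with a standard mollifier supported in $B(0,\ell)$. Then $|\bar s-q|\le C\eta$, $|\nabla\bar s|\le CL$, and $\nabla\bar s$ is Lipschitz with constant $CL/\ell$. Averaging (\ref{E:loc}) and letting $t\to0$ gives $\nabla\bar s(z)^Tv\le m+C\eta/h$.

Set $a_i\doteq\bar s(z_i)$. Each component of $p_\Sigma(a)$ is a difference quotient of $\bar s$ along an edge of $\Sigma$, and $\Sigma$ has diameter $\sqrt n\,\zeta\ell$. Hence
\[
|p_\Sigma(a)-\nabla\bar s(z)|\le CL\zeta=C\eta/D\le C\eta/h.
\]
Thus $a$ satisfies all constraints of (\ref{E:LP}) with $\Gamma=C$.\smallskip

\emph{Step 2: uniform error.} By $(a)$, (\ref{E:pilot}) and the Lipschitz continuity of $q$, we have $|s_{\hat a}-\kappa|\le\hat\Gamma\eta+\sqrt n\,L\zeta\ell+\eta\le C\eta$ on $Y$. By $(b)$, $s_{\hat a}$ is $CL$-Lipschitz on $Y$. Saturation preserves both bounds, since $\kappa$ takes its values in $U$.\smallskip

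\emph{Step 3: inclusion (\ref{E:all}).} Almost every $y\in Y$ is interior to $Y$ and to a simplex $\Sigma$, and is a differentiability point of $\hk$. Fix such a $y$, put $p\doteq\nabla\hk(y)$, and let $B(y,h)\subset Y$. Let $\sigma(v)\doteq\max\{v^Tp':p'\in K(y,h)\}$. By separation of convex sets, it suffices to show that
\begin{equation}\label{E:supp}
p^Tv\le\sigma(v)+C\eta/h\qquad\text{for all }|v|=1.
\end{equation}
Integration along almost every segment parallel to $v$, followed by continuity, gives
\begin{equation}\label{E:mv}
\kappa(w+tv)-\kappa(w)\le t\sigma(v)\qquad\text{if }t\ge0\text{ and }w,\,w+tv\in B(y,h).
\end{equation}

If $h\le16n\ell$, then $p^Tv-\sigma(v)\le CL\le C\eta/h$, as required. Assume from now on that $h>16n\ell$.

Suppose that $\hk(y)$ is an endpoint of $U$. Then $\hk$ has an extremum at $y$, and $p=0$. If $\hk(y)=\overline u$, Step 2 gives $\kappa(y)-\kappa(y-hv)\ge-C\eta$. If $\hk(y)=\underline u$, it gives $\kappa(y+hv)-\kappa(y)\ge-C\eta$. In both cases $\sigma(v)\ge-C\eta/h$ by (\ref{E:mv}), which is (\ref{E:supp}).

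Otherwise $p=p_\Sigma(\hat a)$. Choose $h'\in H$ with $h/4<h'\le h/2$. Since $|z_\Sigma-y|\le n\ell$, we have $B(z_\Sigma,h')\subset B(y,h)$. On this ball $|q-\kappa|\le\eta$, so (\ref{E:mv}) gives $m(\Sigma,h',v)\le\sigma(v)$. Constraint $(c)$ now yields (\ref{E:supp}) for $v\in V$. The function $v\mapsto p^Tv-\sigma(v)$ is $CL$-Lipschitz, so passing from $V$ to all unit vectors costs at most $CL\zeta\le C\eta/h$. This proves (\ref{E:all}).\smallskip

Finally, (i)--(iii) follow from Theorem \ref{T:loop} with $Z=Y_r$, $\delta_0=C\eta$ and $\delta_1=C\eta/h$, for each $h\in(0,r]$.\fin\medskip

\noindent\emph{Proof of Corollary \ref{C:whole}.} Put $y^\theta\doteq(1-\theta)y+\theta y_c$. Then $|y^\theta-y|\le D\theta$, which gives the uniform bound. By convexity, $B(y^\theta,r_c\theta)\subset Y\cap B(y,2D\theta)$. The gradient of the new controller is $(1-\theta)\nabla\hk(y^\theta)$. By (\ref{E:all}) and $|\nabla\hk|\le CL$, for almost every $y\in Y$ it belongs to
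\[
K(y,2D\theta)+C\Big(\frac\eta{r_c\theta}+L\theta\Big)B.
\]
Apply Theorem \ref{T:loop} with $Z$ the interior of $Y$, and extend the bounds to $Y$ by continuity. Under Assumption \ref{A:dense}, (\ref{E:pilot}) allows $\eta\to0$. Then $\theta\to0$ and $\eta/\theta\to0$, and the limits follow.\fin\medskip

\noindent\emph{Proof of Theorem \ref{T:low}.} Write $h=h_\lambda$, and take $\lambda$ so small that $h\le1/4$, $\omega(h)\le2L$ and $\lambda\le2\min\{\varepsilon,u_0\}$. Let $v_1$ be the first coordinate vector, let $E_s=[-1,1]$, and define
\[
\kappa_\pm(y)\doteq\pm\frac\lambda2\sin\frac{y_1}h,\qquad f_\pm(y,u,e)\doteq\gamma_g\,e\,y+\gamma_f\big(u-\kappa_\pm(y)\big)v_1.
\]
The controllers take values in $U$ and have Lipschitz constant $\omega(h)/2\le L$. The plants take values in $Y$, because $\gamma_g+2\gamma_fu_0=1$. Both closed loops are $g(y,e)=\gamma_gey$. Since $\omega$ is concave and nondecreasing,
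\[
\omega_\kappa(t)\le\frac{\omega(h)}2\min\{2,t/h\}\le\omega(h)\min\{1,t/h\}\le\omega(t).
\]
As $A=\gamma_geI-\gamma_fv_1\nabla\kappa_\pm^T$ and $b=\gamma_fv_1$, we also have $\omega_f\le\gamma_f\omega$.

Take as data all pairs $(\tilde y,\tilde u)$ with $\tilde y$ in a finite $\lambda$-net of $Y$, and $\tilde u$ in a finite $\lambda$-net of $[-\varepsilon+\lambda/2,\varepsilon-\lambda/2]$ that contains the endpoints. For either sign and each $\tilde y$, the noise values $\tilde u-\kappa_\pm(\tilde y)$ lie in $[-\varepsilon,\varepsilon]$ and form a $\lambda$-net of it. Hence $\lambda_N\le\lambda$ for both pairs.

The points $y'=(\pi h/2)v_1$ and $y=-y'$ belong to $Y_{1/2}$, and $\kappa_\pm(y')-\kappa_\pm(y)=\pm\lambda$. Whatever $\hk$ is, for one of the signs $|\Delta(y')-\Delta(y)|\ge\lambda$. Since $\|y'-y\|_\infty=\pi h$ and $\lambda/h=\omega(h)$, the first two bounds follow. The first component of $\hat g(y',e)-\hat g(y,e)$ is
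\[
\gamma_g\,e\,\pi h-\gamma_f\big(\Delta(y')-\Delta(y)\big).
\]
For one of $e=\pm1$ its absolute value is at least $\gamma_g\pi h+\gamma_f\lambda$, which gives the third bound.\fin

\end{document}
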